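# Rotation Averaging and the Order of Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of rotation averaging can be attacked with a very simple block coordinate descent method, which optimizes one camera at a time in closed form. The method is known to decrease the objective. However, its iterates lie on the boundary of the semidefinite cone, where it has non-optimal fixed points. In this paper we ask whether the order in which the cameras are updated decides if the optimum is reached, and we show that it does. If the cameras are visited along a walk in the camera graph, then the iterates converge to a global optimum of the relaxation for all measurements and from every positive definite starting matrix. No barrier, step size, random initialization or non-degeneracy assumption is needed, and the objective error after $t$ updates is $o(1/t)$. The result extends to general semidefinite programs with identity diagonal blocks, including the Max-Cut relaxation on every connected weighted graph.

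We also show that the condition on the order cannot be dropped. We give an instance with 101 cameras and no duality gap on which the cyclic method, started from the identity matrix, stays bounded away from the optimum.

## 1. Introduction

Rotation averaging recovers the orientations of $n$ cameras from estimates of their relative rotations. Although the problem is non-convex, Eriksson, Olsson, Kahl and Chin [1] proved that its semidefinite relaxation is tight whenever the angular residuals are below an explicit bound. They also proposed a block coordinate descent method for the relaxation. It starts from a feasible matrix, selects a camera, and optimizes exactly over the corresponding block row and column. Their algorithm leaves the selection rule open.

One might expect the rule to affect only the speed, since the relaxation is convex. But the semidefinite constraint couples the blocks, so a matrix can be optimal in each block row without being optimal. A start in the interior of the cone does not obviously help. The first update already produces a singular matrix, and later updates can reduce the rank further.

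Our starting observation is that this loss of rank is governed by the camera graph. As long as each updated camera is a neighbour of the previous one, the rank stays at exactly $3(n-1)$, and a certain determinant changes by an explicit factor in each step. We show that this is enough to force convergence to a global optimum. In other orders the rank can collapse, and the method can fail.

**Related work.** The method of [1] is a block version of the row-by-row method of Wen *et al.* [2]. The convergence theory in [2] keeps the iterates positive definite by means of a barrier parameter, which perturbs the problem.

The closest result to ours is due to Wang, Chang and Kolter [3], who treat $1\times1$ blocks in factored form. For exact updates they prove convergence to critical points, assuming that the normalizing factors stay bounded away from zero. They obtain global optimality after inserting a step size, for almost every cost matrix and almost every starting point. They also point out that exact updates might in principle jump onto a non-optimal critical point. Their guarantee holds at rank about $\sqrt{2n}$, whereas ours needs the full matrix that [1] maintains. In return, ours concerns exact updates, allows matrix blocks, and has no exceptional set of data or of positive definite starting points.

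Rates of convergence to first-order stationarity are given in [4, 5, 6]. Guarantees of global optimality have been obtained by adding eigenvector computations that escape saddle points [4, 7]. Parra *et al.* [8] derive a fast rank-3 version of the method of [1], and argue for its global convergence from the monotone decrease of the objective. Monotonicity alone does not give optimality, as the cycle example in Section 4.1 shows.

We use several known ideas. The link with the Gauss–Seidel iteration is from [3], and the divergence of that iteration on indefinite matrices is classical [9]. Our use of the Łojasiewicz inequality [10] follows [11, 12]. That a sufficiently rich initialization can exclude non-optimal limits is familiar for gradient flows [13]. Flows are invertible, however, and exact block updates are not. To our knowledge, the role of walks and the determinant identity of Lemma 4.1 are new.

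Our contributions are as follows.

- We prove that exact block coordinate descent along a walk converges to a primal-dual optimal pair of the relaxation, from every positive definite start.
- We prove that the updates stay uniformly non-degenerate, instead of assuming it.
- We show that the objective error is $o(1/t)$, and that convergence is linear when the residuals are strictly below the bound of [1].
- We give an explicit instance on which the cyclic order fails from the identity matrix.

### 1.1 Notation and Conventions

The graph $G=(V,E)$ is connected and has $n\ge2$ vertices. Matrices are partitioned into blocks of width $d$, with $d=3$ for rotations. For a matrix or row vector $X$ with $dn$ columns, $X_k$ denotes the $k$th block of columns. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the smallest singular value and $\dagger$ for the pseudoinverse. Constants may depend on the data, the starting matrix and the update order, but not on the iteration number.

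## 2. Problem Statement

Let $\tilde R$ be the symmetric matrix whose $(i,j)$ block is the measured rotation $\tilde R_{ij}$ if $(i,j)\in E$, and zero otherwise. With $R=[R_1\ \cdots\ R_n]$, chordal rotation averaging is the problem

$$
(P)\qquad \min\ -\operatorname{tr}(R\tilde RR^T)\quad\text{s.t.}\quad R\in \mathrm{SO}(3)^n .
$$

Our convergence proof uses little of this structure. We therefore let $C$ be any real symmetric $dn\times dn$ matrix such that

$$
C_{ii}=0\ \text{ for all } i,\qquad C_{ij}\ \text{ is invertible for all }(i,j)\in E. \tag{1}
$$

Rotation averaging is the case $C=\tilde R$. For $d=1$ we may take any connected graph with non-zero weights of either sign, which covers the Max-Cut relaxation. As in [1], the dual problem and its dual are

$$
(D)\qquad \max\ -\operatorname{tr}(\Lambda)\quad\text{s.t.}\quad \Lambda-C\succeq0,
$$

$$
(DD)\qquad \min\ -\operatorname{tr}(CY)\quad\text{s.t.}\quad Y_{ii}=I_d\ \ (i=1,\dots,n),\quad Y\succeq0,
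$$

where $\Lambda$ is symmetric and block diagonal. We study the following method of [1], written with the sign that decreases the objective of $(DD)$.

> **Algorithm 1.** Input: a feasible $Y^{(0)}$ and an order $k_1,k_2,\ldots\in V$. For $t=1,2,\dots$:
>
> - Let $B_t$ be $Y^{(t-1)}$ with block row and column $k_t$ removed.
> - Let $W_t$ be block column $k_t$ of $C$ with its diagonal block removed.
> - Set $M_t=(W_t^TB_tW_t)^{1/2}$.
> - Form $Y^{(t)}$ by replacing the off-diagonal part of block column $k_t$ with $B_tW_tM_t^\dagger$, and that of block row $k_t$ with its transpose.

The order is a *walk* if $(k_t,k_{t+1})\in E$ for all $t$. We call a walk *regular* if it does not neglect any vertex for too long, in the following sense. There are times $0=t_0<t_1<\cdots$ and a constant $L$ such that each *round* $t_{m-1}<t\le t_m$ visits every vertex, and

$$
t_m\le Lm,\qquad \ell_m:=t_m-t_{m-1}\le L\log(m+1)\qquad\text{for all }m\ge1. \tag{2}
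$$

Repeating a closed walk through all vertices gives a regular walk. The simple random walk on $G$ is also regular almost surely. Indeed, its successive cover times are dominated by independent copies of a variable with geometric tails, so (2) follows from the strong law of large numbers and the Borel–Cantelli lemma.

## 3. Optimality Conditions

### 3.1 Blockwise Optimality

The feasible matrices of $(DD)$ are those of the form $Y=X^TX$, with $X$ in the compact real-analytic manifold

$$
\mathcal M=\{X\in\mathbb R^{dn\times dn} : X_i^TX_i=I_d,\ i=1,\dots,n\}.
$$

Solving $(DD)$ amounts to maximizing $f(X)=\operatorname{tr}(XCX^T)$ over $\mathcal M$. Define

$$
H_k(X)=(XC)_k=\sum_{j\ne k}X_jC_{jk},\qquad \rho=\max_k\sum_j\|C_{jk}\|.
$$

Note that $H_k$ does not depend on $X_k$, and that on $\mathcal M$

$$
\|H_k(X)\|\le\rho,\qquad \|H_k(X)-H_k(X')\|\le\rho\|X-X'\|_F. \tag{3}
$$

**Lemma 3.1.** *Let $Y^{(t-1)}$ be the Gram matrix of $X^{(t-1)}\in\mathcal M$. Put $k=k_t$ and $H=H_k(X^{(t-1)})$. Then $M_t=(H^TH)^{1/2}$. If $M_t$ is invertible, then $Y^{(t)}$ is the Gram matrix of the point $X^{(t)}\in\mathcal M$ obtained by replacing block $k$ with $HM_t^{-1}$. In that case*

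$$
X^{(t)}_kM_t=H_k(X^{(t)}), \tag{4}
$$

$$
g_t:=f(X^{(t)})-f(X^{(t-1)})\ \ge\ \sigma_{\min}(M_t)\,\|X^{(t)}-X^{(t-1)}\|_F^2. \tag{5}
$$

*Proof.* Let $Z$ be $X^{(t-1)}$ without block $k$. Then $B_t=Z^TZ$ and $H=ZW_t$. Hence $M_t^2=H^TH$ and $B_tW_tM_t^{-1}=Z^T(HM_t^{-1})$, and $HM_t^{-1}$ has orthonormal columns. This proves everything up to (4).

Put $\Delta=X_k^{(t)}-X_k^{(t-1)}$. Since both blocks have orthonormal columns and $H=X_k^{(t)}M_t$, we have $g_t=2\operatorname{tr}(H^T\Delta)=\operatorname{tr}(\Delta M_t\Delta^T)$. This gives (5). ∎

The Riemannian gradient of $f$ has the blocks

$$
\operatorname{grad}_kf(X)=2H_k-X_k(X_k^TH_k+H_k^TX_k).
$$

It is polynomial in $X$, and hence Lipschitz on $\mathcal M$. By (4), its block $k_t$ vanishes at $X^{(t)}$.

### 3.2 Global Optimality

We will use the standard certificate.

**Lemma 3.2.** *Let $X\in\mathcal M$, and let $\Lambda$ be symmetric and block diagonal. If $X(\Lambda-C)=0$ and $\Lambda-C\succeq0$, then $X^TX$ solves $(DD)$ and $\Lambda$ solves $(D)$.*

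*Proof.* For any feasible pair $(Y,\Lambda')$ we have $\operatorname{tr}(\Lambda')-\operatorname{tr}(CY)=\operatorname{tr}((\Lambda'-C)Y)\ge0$. The pair $(X^TX,\Lambda)$ attains equality. ∎

A fixed point of the updates (4) satisfies the first condition of the lemma. The difficulty is to obtain the second.

## 4. Main Result

### 4.1 Global Convergence Theorem

**Theorem 4.1 (Global Convergence).** *Let $C$ satisfy (1). Run Algorithm 1 along a regular walk in $G$, from any feasible $Y^{(0)}\succ0$. Then the following hold.*

1. *For all $t\ge1$, $Y^{(t)}$ has rank $d(n-1)$, and the matrices $M_t$ are uniformly positive definite.*
2. *The sequence $Y^{(t)}$ converges to an optimal solution $Y^*$ of $(DD)$.*
3. *There is an optimal solution $\Lambda^*=\operatorname{diag}(\Lambda_1^*,\dots,\Lambda_n^*)$ of $(D)$ with $M_t-\Lambda^*_{k_t}\to0$.*
4. *For some $\beta>1$, we have $\operatorname{tr}(CY^*)-\operatorname{tr}(CY^{(t)})=O(t^{-\beta})$.*

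The theorem makes no assumption on the noise level or on the tightness of the relaxation. It applies in particular to $Y^{(0)}=I$. By part 3, the normalizing matrices that the algorithm computes anyway converge to a dual certificate.

**Complete graphs.** Updating the same camera twice in a row has no further effect. Once such repetitions are deleted, every order on a complete graph is a walk. The theorem therefore covers cyclic sweeps, randomly permuted sweeps and, almost surely, uniform sampling.

**Cycle graphs.** The natural order $1,2,\dots,n,1,\dots$ is a walk. Strong duality holds on cycles for all measurements [1, 14], so the algorithm always converges to the optimal value of $(P)$ from a positive definite start.

Some condition on the start is necessary. Take $n\ge5$ and $\tilde R_{ij}=I$ on all edges, and let $R_i$ be the rotation by $2\pi i/n$ about the third axis. Then

$$
H_k(R)=R_k\operatorname{diag}\left(2\cos\tfrac{2\pi}n,\ 2\cos\tfrac{2\pi}n,\ 2\right),
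$$

and the diagonal factor is positive definite. Thus every update fixes the rank-3 matrix $R^TR$, which is not optimal.

**General graphs.** A depth-first traversal of a spanning tree is a closed walk of length $2(n-1)$. So every connected graph has an order covered by the theorem, with fewer than twice as many updates per sweep as the cyclic order.

Under the residual bound of [1] we obtain a faster rate. The proof is in the supplementary material.

**Corollary 4.1.** *Let $C=\tilde R$. Suppose that $(P)$ has a stationary point $R^*$ whose multiplier $\bar\Lambda$ makes $\bar\Lambda-\tilde R$ positive semidefinite of rank $3n-3$. Then, in the setting of Theorem 4.1, $\|Y^{(t)}-R^{*T}R^*\|_F=O(\kappa^t)$ for some $\kappa<1$. The hypothesis holds if all angular residuals of $R^*$ are strictly less than*

$$
2\arcsin\left(\sqrt{\frac14+\frac{\lambda_2(L_G)}{2d_{\max}}}-\frac12\right),
$$

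*where $\lambda_2(L_G)$ is the Fiedler value and $d_{\max}$ is the maximal degree of $G$.*

Finally, the requirement that the order be a walk cannot be removed. We prove the following in Section 5.

**Theorem 4.2.** *There is a rotation averaging instance with 101 cameras for which strong duality holds, but Algorithm 1 with $Y^{(0)}=I$ and the cyclic order $1,2,\dots,101,1,\dots$ does not converge to the optimal value. On the same instance, uniform sampling fails with positive probability.*

### 4.2 Proof of Theorem 4.1

We first show that the updates cannot be nearly singular too often. We then deduce that the iterates converge, and finally that the limit satisfies Lemma 3.2. Fix $X^{(0)}\in\mathcal M$ with Gram matrix $Y^{(0)}$, and put

$$
c=\min_{(i,j)\in E}|\det C_{ij}|,\qquad\text{so that}\quad 0<c\le\rho^d .
$$

**Lemma 4.1.** *For all $t\ge1$ we have $B_t\succ0$, $M_t\succ0$ and*

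$$
\det B_{t+1}=\left(\frac{\det C_{k_{t+1}k_t}}{\det M_t}\right)^2\det B_t. \tag{6}
$$

*Consequently, for every $\tau\ge1$,*

$$
\prod_{t=1}^{\tau}\det M_t\ \ge\ c^{\tau}\sqrt{\det B_1}. \tag{7}
$$

*Proof.* The matrix $B_1$ is a principal submatrix of $Y^{(0)}\succ0$. Suppose that $B_t\succ0$, and put $k=k_t$ and $l=k_{t+1}$. The matrix $W_t$ contains the invertible block $C_{lk}$, so it has full column rank. Hence $M_t\succ0$, and Lemma 3.1 defines $X^{(t)}$.

Now $B_t$ is the Gram matrix of the blocks $X^{(t)}_j$ with $j\ne k$, and $B_{t+1}$ is the Gram matrix of those with $j\ne l$. Up to ordering, the second family is obtained from the first by replacing $X_l^{(t)}$ with

$$
X_k^{(t)}=X_l^{(t)}C_{lk}M_t^{-1}+\sum_{j\ne k,l}X_j^{(t)}C_{jk}M_t^{-1}.
$$

This is a block triangular change of basis with determinant $\det C_{lk}/\det M_t$. That proves (6), and also $B_{t+1}\succ0$.

The matrix $B_{\tau+1}$ has unit diagonal, so $\det B_{\tau+1}\le1$ by Hadamard's inequality. Multiplying the identities (6) gives (7). ∎

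Since $B_t\succ0$ and $X^{(t)}_{k_t}$ is a combination of the other blocks, $Y^{(t)}$ has rank $d(n-1)$.

Given $\delta>0$, call round $m$ *good* if $\ell_m\le2L$ and $M_t\succeq\delta I$ at all of its steps.

**Lemma 4.2.** *There is a $\delta>0$ such that, for every $m$, at least $m/4$ of the first $m$ rounds are good.*

*Proof.* Let $0<\delta<\rho$, and let $b$ be the number of steps $t\le t_m$ with $\sigma_{\min}(M_t)<\delta$. By (3), we have $\det M_t\le\delta\rho^{d-1}$ at these steps and $\det M_t\le\rho^d$ at all others. Thus (7) gives

$$
c^{t_m}\sqrt{\det B_1}\le\rho^{dt_m}(\delta/\rho)^b.
$$

Using $t_m\le Lm$ and $\det B_1\le1$, we get

$$
b\log\frac\rho\delta\ \le\ m\left(L\log\frac{\rho^d}{c}-\frac12\log\det B_1\right).
$$

So $b\le m/4$ for all $m$ if $\delta$ is small enough. Moreover, at most $m/2$ of the first $m$ rounds are longer than $2L$, because $t_m\le Lm$. ∎

We fix this $\delta$ from now on. By (5), $f(X^{(t)})$ increases to a limit $f_\infty$, which we do not yet know to be optimal.

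The Łojasiewicz inequality [10] states that each point $\bar X$ of a real-analytic Riemannian manifold has a neighbourhood on which an analytic function $f$ satisfies $|f-f(\bar X)|^\theta\le K\|\operatorname{grad}f\|$, for some $\theta\in(0,1)$ and $K>0$. We cover the compact level set $\{f=f_\infty\}$ by finitely many such neighbourhoods and increase $\theta$ if necessary. This gives $\theta\in(\frac12,1)$ and $K_0>0$ such that

$$
|f(X)-f_\infty|^\theta\le K_0\|\operatorname{grad}f(X)\|_F \tag{8}
$$

for all $X\in\mathcal M$ with $f(X)$ sufficiently close to $f_\infty$.

**Lemma 4.3.** *With $\beta=1/(2\theta-1)>1$, we have $f_\infty-f(X^{(t)})=O(t^{-\beta})$.*

*Proof.* Put $e_m=f_\infty-f(X^{(t_m)})$, and let $s_m$ be the sum of $\|X^{(t)}-X^{(t-1)}\|_F$ over round $m$. In a good round, (5) and the Cauchy–Schwarz inequality give

$$
e_{m-1}-e_m\ \ge\ \frac{\delta}{2L}\,s_m^2. \tag{9}
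$$

Each block of the gradient vanishes at some iterate of the round, and that iterate is within distance $s_m$ of $X^{(t_{m-1})}$. Since the gradient is Lipschitz, $\|\operatorname{grad}f(X^{(t_{m-1})})\|_F\le K_1s_m$ for a constant $K_1$. Together with (8) and (9), this gives an $\eta>0$ such that

$$
e_{m-1}-e_m\ \ge\ \eta\, e_{m-1}^{2\theta}\qquad\text{in all sufficiently late good rounds.} \tag{10}
$$

If some $e_m$ is zero there is nothing to prove. Otherwise, convexity of $e\mapsto e^{1-2\theta}$ and (10) show that $e_m^{1-2\theta}$ grows by at least $(2\theta-1)\eta$ in each such round. It does not decrease in the other rounds. By Lemma 4.2, $e_m=O(m^{-\beta})$. The claim follows because $t_m\le t$ for $m=\lfloor t/L\rfloor$. ∎

Put $\gamma=(\beta-1)/2>0$. The next lemma shows that nearly singular updates eventually stop altogether.

**Lemma 4.4.** *The sequence $X^{(t)}$ converges to some $X^*\in\mathcal M$. There is a symmetric block diagonal matrix $\Lambda^*\succeq\frac\delta2I$ such that*

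$$
X^*(\Lambda^*-C)=0,\qquad \|M_t-\Lambda^*_{k_t}\|=O(t^{-\gamma}).
$$

*Proof.* By the Cauchy–Schwarz inequality and Lemma 4.3,

$$
\sum_{\tau<t\le2\tau}\sqrt{g_t}\ \le\ \sqrt{\tau\,\bigl(f_\infty-f(X^{(\tau)})\bigr)}=O(\tau^{-\gamma}).
$$

Summing over dyadic intervals gives $r_\tau:=\sum_{t>\tau}\sqrt{g_t}=O(\tau^{-\gamma})$. By (9), $s_m\to0$ along the good rounds. We can therefore choose a good round $m$, with $\tau=t_m$, such that

$$
\rho s_m\le\delta/4,\qquad \rho\sqrt{2/\delta}\;r_\tau\le\delta/4 .
$$

Every vertex $k$ is updated in this round, and at that moment $\sigma_{\min}(H_k)\ge\delta$. By (3), $\sigma_{\min}(H_k(X^{(\tau)}))\ge3\delta/4$ for all $k$.

We claim that $\sigma_{\min}(H_k(X^{(t)}))\ge\delta/2$ for all $k$ and all $t\ge\tau$. Suppose this holds at the times $\tau,\dots,t-1$. Then $M_{\tau+1},\dots,M_t\succeq\frac\delta2I$, and (5) gives

$$
\|X^{(t)}-X^{(\tau)}\|_F\le\sqrt{2/\delta}\;r_\tau\le\frac{\delta}{4\rho}.
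$$

By (3) the claim holds at time $t$, which completes the induction.

It follows from (5) that $X^{(t)}$ converges to some $X^*$, and that

$$
\|X^{(t)}-X^*\|_F\le\sqrt{2/\delta}\;r_t\qquad(t\ge\tau). \tag{11}
$$

Define $\Lambda_k^*=(H_k(X^*)^TH_k(X^*))^{1/2}\succeq\frac\delta2I$. The matrix square root is Lipschitz on uniformly positive definite matrices, so $\|M_t-\Lambda^*_{k_t}\|=O(t^{-\gamma})$. Taking limits in (4) along the visits to $k$ gives $X_k^*\Lambda_k^*=(X^*C)_k$. ∎

It remains to show that $S:=\Lambda^*-C$ is positive semidefinite. Suppose, for a contradiction, that it has a negative eigenvalue. For row vectors $x$ of length $dn$, define

$$
q(x)=xSx^T,\qquad q_m(x)=q(x)+\varepsilon_m\|x\|^2,\qquad \varepsilon_m=m^{-\gamma}.
$$

For a fixed row vector $a$, consider the sequence $x^{(t)}=aX^{(t)}$. Step $t$ changes only its block $k=k_t$, and by (4)

$$
x^{(t)}_kM_t=(x^{(t)}C)_k. \tag{12}
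$$

Thus $x^{(t)}$ follows a perturbed Gauss–Seidel iteration for $S$. We show that the perturbation cannot bring it out of the region where $q$ is negative.

**Lemma 4.5.** *There is an $m_0$, independent of $a$, such that for all $m\ge m_0$*

$$
q_m(x^{(t_{m-1})})<0\quad\Longrightarrow\quad q_m(x^{(t_m)})\le q_m(x^{(t_{m-1})}).
$$

*Proof.* Write $x=x^{(t_{m-1})}$, and scale $a$ so that $\|x\|=1$. Put $u^{(t)}=x^{(t)}-x^{(t-1)}$, and let $s$ be the sum of $\|u^{(t)}\|$ over round $m$. Throughout the round, $\|x^{(t)}-x\|\le s$ and $\|x^{(t)}\|\le1+s$.

All steps of the round have $t\ge m$. By Lemma 4.4, they satisfy $\|M_t-\Lambda^*_{k_t}\|\le K\varepsilon_m$ for a constant $K$. So for $k=k_t$, (12) gives

$$
\|(x^{(t)}S)_k\|=\|x_k^{(t)}(\Lambda_k^*-M_t)\|\le K\varepsilon_m(1+s). \tag{13}
$$

We first bound $s$ from below. Every $k$ occurs in the round, so (13) implies

$$
\|xS\|\le\sqrt n\,\bigl(\|S\|s+K\varepsilon_m(1+s)\bigr).
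$$

Let $\mu>0$ be the smallest modulus of a negative eigenvalue of $S$. Expanding $x$ in eigenvectors and using $q_m(x)<0$, we get $\|xS\|^2\ge-\mu\, q(x)>\mu\varepsilon_m$. Comparing the two bounds, we find a constant $c_1>0$ such that

$$
s\ge c_1\sqrt{\varepsilon_m} \tag{14}
$$

for all sufficiently large $m$, independently of $a$.

Next we estimate the change in $q$. The vector $u=u^{(t)}$ is supported on block $k=k_t$, and $C_{kk}=0$. Expanding $q(x^{(t)}-u)$ gives

$$
q(x^{(t)})-q(x^{(t-1)})=2(x^{(t)}S)_k\,u_k^T-u_k\Lambda_k^*u_k^T .
$$

We sum over the round, using (13), $\Lambda^*\succeq\frac\delta2I$ and $\sum\|u^{(t)}\|^2\ge s^2/\ell_m$. We also use $\|x^{(t_m)}\|^2-1\le2s(1+s)$. With (14), the result is

$$
\begin{aligned}
q_m(x^{(t_m)})-q_m(x)&\le 2(K+1)\,\varepsilon_m\,s(1+s)-\frac{\delta s^2}{2\ell_m}\\
&\le s^2\left[2(K+1)\left(\varepsilon_m+\frac{\sqrt{\varepsilon_m}}{c_1}\right)-\frac{\delta}{2\ell_m}\right].
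\end{aligned}
$$

By (2), $\ell_m\sqrt{\varepsilon_m}\to0$. Hence the bracket is negative for all large $m$. ∎

We now use Lemma 4.1 a second time, to find a vector $a$ for which $q$ is negative at a late iterate. Choose $z$ with $q(z)<0$. For each vertex $k$, let $z^{[k]}$ be $z$ with block $k$ replaced by $(zC)_k(\Lambda_k^*)^{-1}$. This replacement minimizes $q$ over block $k$, so $q(z^{[k]})\le q(z)<0$.

Let $m\ge2$, $\tau=t_{m-1}$ and $k=k_\tau$. Since $B_\tau\succ0$, the columns of the blocks $X_j^{(\tau)}$ with $j\ne k$ are linearly independent. We can therefore choose $a$ such that

$$
aX_j^{(\tau)}=z_j\qquad\text{for all } j\ne k.
$$

By (12), the remaining block of $x^{(\tau)}=aX^{(\tau)}$ equals $(zC)_kM_\tau^{-1}$. Lemma 4.4 then shows that $x^{(\tau)}-z^{[k]}\to0$ as $m\to\infty$. Here $a$ depends on $m$, and we need no bound on its norm.

Fix one $m\ge m_0$ for which $q_m(x^{(\tau)})<0$, together with the corresponding $a$. Since $q\le q_{j+1}\le q_j$, induction with Lemma 4.5 gives

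$$
q(x^{(t_j)})\le q_m(x^{(\tau)})<0\qquad\text{for all } j\ge m .
$$

But $x^{(t_j)}\to aX^*$, and $q(aX^*)=0$ because $X^*S=0$. This is a contradiction, so $S\succeq0$.

By Lemma 3.2, $Y^*=X^{*T}X^*$ solves $(DD)$ and $\Lambda^*$ solves $(D)$. Parts 1–3 of the theorem now follow from Lemmas 4.1 and 4.4, and part 4 follows from Lemma 4.3. ∎

## 5. Other Update Orders

If two non-adjacent cameras are updated in succession, the second update does not disturb the linear relation (4) created by the first. The rank then falls below $3(n-1)$. We now show that such losses can accumulate until the optimum is out of reach.

*Proof of Theorem 4.2.* Let $G$ be the complete tripartite graph with parts $V_1,V_2,V_3$ of sizes $20$, $41$ and $40$, numbered in this order. Split $V_1$ into $V_1^+$ with 18 vertices and $V_1^-$ with 2 vertices. Put $c_{ij}=-1$ on the edges between $V_1^-$ and $V_3$, and $c_{ij}=1$ on all other edges. The measurements are

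$$
\tilde R_{ij}=\operatorname{diag}(c_{ij},c_{ij},1)\in\mathrm{SO}(3).
$$

So 80 of the 3260 measurements are half-turns, and the rest equal the identity.

**The optimal value.** For unit vectors $v_i$ in any Euclidean space, let

$$
\phi(v)=\sum_{(i,j)\in E}c_{ij}\langle v_i,v_j\rangle ,
$$

with each edge counted once. Let $\phi^*$ be the maximum of $\phi$. The measurements are diagonal, so the objective of $(DD)$ is a sum over the three coordinates. Every feasible $Y$ therefore satisfies

$$
\operatorname{tr}(\tilde RY)\le4\phi^*+2|E|. \tag{15}
$$

The vertices of $V_2$ are pairwise non-adjacent and have the same neighbours and signs. When maximizing $\phi$ we may thus give them a common vector $v$. Likewise, we may give the vertices of $V_3$ a common vector $w$. The best choice on $V_1^\pm$ is then the direction of $41v\pm40w$. With $\xi=\langle v,w\rangle$, the resulting value is

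$$
h(\xi)=1640\,\xi+18\sqrt{3281+3280\,\xi}+2\sqrt{3281-3280\,\xi}.
$$

Hence $\phi^*=\max_{|\xi|\le1}h(\xi)$, and this value is attained by vectors $v_i$ in a plane.

Let $R_i$ be the rotation about the third axis by the polar angle of $v_i$. Then $\operatorname{tr}(R_i\tilde R_{ij}R_j^T)=2c_{ij}\langle v_i,v_j\rangle+1$. So $Y=R^TR$ attains the bound (15), and strong duality holds. Moreover,

$$
h'(1)=1640\left(1+\tfrac29-2\right)<0,\qquad\text{so}\qquad \phi^*>h(1).
$$

**The iterates.** Starting from $Y^{(0)}=I$, all $3\times3$ blocks remain diagonal, and Algorithm 1 acts on the three coordinates separately. In each of the first two coordinates it starts from orthonormal vectors $v_i$, and it replaces $v_k$ by the direction of $H_k=\sum_jc_{jk}v_j$.

Let $p_2$ and $p_3$ be the sums of the initial vectors over $V_2$ and $V_3$. Then $\|p_2\pm p_3\|=\sqrt{81}=9$, so the first 20 updates put $(p_2\pm p_3)/9$ on $V_1^\pm$. At each vertex $k\in V_2$ we then have

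$$
H_k=\frac{18(p_2+p_3)+2(p_2-p_3)}9+p_3=\frac59\,(4p_2+5p_3).
$$

All these vertices receive the unit vector $u$ in the direction of $4p_2+5p_3$. Next, at each vertex $k\in V_3$,

$$
H_k=\frac{18(p_2+p_3)-2(p_2-p_3)}9+41u=\frac49\,(4p_2+5p_3)+41u .
$$

These vertices also receive $u$. In the second sweep, $H_k=81u$ on $V_1^+$ and $H_k=u$ on $V_1^-$. So after 121 updates all vectors equal $u$.

At this point $H_k$ equals $81u$, $u$, $60u$ and $57u$ on $V_1^+$, $V_1^-$, $V_2$ and $V_3$, respectively. No later update, in any order, changes the first two coordinates. Each of them has $\phi=h(1)$, and the third coordinate contributes at most $2|E|$ to $\operatorname{tr}(\tilde RY)$. Therefore

$$
\operatorname{tr}(\tilde RY^{(t)})\le4h(1)+2|E|<4\phi^*+2|E|\qquad\text{for all }t\ge121 .
$$

Uniform sampling begins with the same 121 updates with positive probability. ∎

The graph in this example has minimal degree $60>101/2$, so it has a Hamiltonian cycle by Dirac's theorem. If the cameras are renumbered along that cycle, Theorem 4.1 shows that the same cyclic algorithm, from the same start, converges to the optimum.

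## 6. Conclusions

We have shown that exact block coordinate descent solves the semidefinite relaxation of rotation averaging from every positive definite start, provided that the cameras are visited along a regular walk. The proof rests on one determinant identity. It limits how often the updates can be nearly singular, and it keeps the row space of the iterates large enough to expose any negative direction of the dual matrix. For other orders the conclusion can fail, even from the identity matrix and with no duality gap.

Our rates are asymptotic, and we have not bounded their constants in terms of $n$. The counterexample relies on an exact cancellation, so it need not persist in floating-point arithmetic. It would be interesting to know whether some walk reaches accuracy $\epsilon$ from the identity in a number of updates polynomial in $n$ and $1/\epsilon$.

## Supplementary Material

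### Proof of Corollary 4.1

Put $\bar S=\bar\Lambda-\tilde R$. Stationarity gives $R^*\bar S=0$, so by the rank assumption the rows of $R^*$ span the kernel of $\bar S$. By Lemma 3.2 and Theorem 4.1, $f_\infty=\operatorname{tr}(\bar\Lambda)$. Hence

$$
f_\infty-f(X)=\operatorname{tr}(X\bar SX^T)\qquad\text{for all }X\in\mathcal M.
$$

The maximizers of $f$ therefore form the compact submanifold

$$
\mathcal N=\{UR^* : U\in\mathbb R^{3n\times3},\ U^TU=I_3\}.
$$

In particular, $Y^*=R^{*T}R^*$.

At a point $X=UR^*$ of $\mathcal N$, the Hessian of $f_\infty-f$ in a tangent direction $Z$ is $2\operatorname{tr}(Z\bar SZ^T)$. It vanishes only if $Z=AR^*$ for some $A\in\mathbb R^{3n\times3}$. Tangency to $\mathcal M$ means that each $X_i^TZ_i=R_i^{*T}U^TAR_i^*$ is skew-symmetric. Then $U^TA$ is skew-symmetric, so $Z$ is tangent to $\mathcal N$. The Hessian is thus positive definite in the directions normal to $\mathcal N$.

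By Taylor's theorem and compactness, there is a constant $K_2$ such that, near $\mathcal N$,

$$
f_\infty-f(X)\le K_2\operatorname{dist}(X,\mathcal N)^2,\qquad \operatorname{dist}(X,\mathcal N)\le K_2\|\operatorname{grad}f(X)\|_F .
$$

So (8) holds with $\theta=\frac12$, and (10) becomes $e_m\le(1-\eta)e_{m-1}$ in all late good rounds. By Lemma 4.2 and (2), $f_\infty-f(X^{(t)})$ decays geometrically in $t$. The same is then true of $g_t$ and $r_t$, and (11) gives the stated rate.

Finally, let $\alpha$ be the largest angular residual of $R^*$. The proof of Theorem 4.1 in [1] shows that, on the orthogonal complement of the rows of $R^*$, the eigenvalues of $\bar S$ are at least

$$
\lambda_2(L_G)-2d_{\max}\sin\tfrac\alpha2\left(1+\sin\tfrac\alpha2\right).
$$

This is positive when $\alpha$ is strictly below the bound in the corollary. In that case $\bar S$ is positive semidefinite of rank $3n-3$. ∎
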